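# Tight Error Bounds on Differentially Private Continual Release of Iterative Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private federated learning relies on continual counting because the iterates of gradient descent are prefix sums of gradients. These gradients are evaluated at noisy models, so a small counting error need not keep the published models close to the non-private ones. We determine the computational cost of keeping them close.

Consider an iteration $\theta_t=F_t(\theta_{t-1})$ of $n$ private nonexpansive maps in high dimension $d$, where each map can be evaluated $q\le\log_2n$ times. We show that the optimal mean squared error of releasing all iterates under $(\varepsilon,\delta)$-differential privacy is
$$\Theta\big(\sigma_{\varepsilon,\delta}^2\,d\,q^2\,n^{1/(2q)}\big),$$
with absolute constants, where $\sigma_{\varepsilon,\delta}$ is the Gaussian noise multiplier. The lower bound holds for all mechanisms, even offline ones with unlimited memory. In particular, matching the error of continual counting takes $\Theta(n\log n)$ evaluations, although $n$ suffice without privacy. The proof rests on a new lower bound for factorizations of the counting matrix.

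For gradient descent on smooth convex losses with small steps, we prove a dichotomy. Every online mechanism that computes one gradient per round has polynomial error. This includes DP-FTRL with any factorization. Two gradients per round give error $O(\sigma_{\varepsilon,\delta}^2d\log^2n)$.

## 1 Introduction

A private federated learning system publishes a model in every round. The DP-FTRL algorithm of Kairouz, McMahan, Song, Thakkar, Thakurta, and Xu [KMS+21] does so by passing its gradients to a mechanism for *continual counting* [DNPR10, CSS11].

Counting is now well understood. Henzinger, Upadhyay, and Upadhyay [HUU23] showed that the best matrix mechanism has mean squared error $(1+o(1))(\ln n/\pi)^2$ times the variance of the Gaussian mechanism, and that no mechanism avoids the factor $\log^2n$. Henzinger, Kalinin, Upadhyay, and Upadhyay [HKUU26] found the second-order term. Bairaktari, Dahl, and Larsen [BDL26] and Harrison and Leeman [HL26] settled the order of the error for other error measures and privacy regimes.

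These results do not say how closely a private run of a learning algorithm can follow the non-private run, for two reasons.

1. If gradients are evaluated at the published models, as in DP-FTRL, the noise passes through the update rule before it is cancelled.
2. If gradients are evaluated at the exact iterates, one record changes every later gradient. The privacy proof for counting then fails.

A natural remedy is to run several copies of the algorithm, each with a different amount of noise. Every copy costs the clients another evaluation of their update. *In this paper we determine how many evaluations are needed.*

### 1.1 Problem Statement and Our Contributions

A *stream* is a sequence $F=(F_1,\dots,F_n)$ of maps $\mathbb R^d\to\mathbb R^d$ that are *nonexpansive*: $\|F_t(x)-F_t(x')\|\le\|x-x'\|$. Its iterates are $\theta_0=0$ and $\theta_t=F_t(\theta_{t-1})$. Two streams are *neighboring* if they differ in one round $i$ only, and $\sup_x\|F_i(x)-F_i'(x)\|\le1$.

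A mechanism $\mathcal M$ has black-box access to the maps and outputs $y_1,\dots,y_n$. It is *online* if it evaluates $F_t$ only in round $t$ and outputs $y_t$ in that round. Its error is
$$\mathsf{err}(\mathcal M)=\sup_F\ \mathbf E\Big[\frac1n\sum_{t=1}^n\|y_t-\theta_t\|^2\Big].$$

Counting is the case $F_t(x)=x+x_t$. Other examples are proximal steps, projected gradient steps on smooth convex losses, and queue recursions.

Let $\sigma_{\varepsilon,\delta}$ be the least $\sigma$ for which $N(0,\sigma^2)$ and $N(1,\sigma^2)$ are $(\varepsilon,\delta)$-indistinguishable. Throughout, $n\ge2$, $\varepsilon>0$, and $0<\delta\le1/10$. The letters $c,C$ denote positive absolute constants that may change from line to line.

#### 1.1.1 Main Result

**Theorem 1.** *Let $1\le q\le\log_2n$ be an integer.*

(a) *For every $d$, there is an online $(\varepsilon,\delta)$-differentially private mechanism $\mathcal M$ that evaluates each map $q$ times and has*
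$$\mathsf{err}(\mathcal M)\le4\,\sigma_{\varepsilon,\delta}^2\,d\,q^2n^{1/(2q)}.$$

(b) *For $d\ge d_0(n,\varepsilon,\delta)$, every $(\varepsilon,\delta)$-differentially private mechanism $\mathcal M$ that evaluates each map at most $q$ times, adaptively and in any order, has*
$$\mathsf{err}(\mathcal M)\ge c\,\sigma_{\varepsilon,\delta}^2\,d\,q^2n^{1/(2q)}.$$

The error thus grows as $n^{1/2}$ with one evaluation per round, as $n^{1/4}$ with two, and as $\log^2n$ with $\log n$.

Part (a) is the easy half. It combines the tree mechanism with the stability of nonexpansive iterations [HRS16], which Wu, Li, Kumar, Chaudhuri, Jha, and Naughton [WLK+17] used to release a final iterate. Watson, Ghosh, Rozemberczki, and Sarkar [WGRS22] use a related hierarchy of private models for regularized risk minimization.

Part (b) rests on a statement about the $N\times N$ counting matrix, $M_{\mathsf{count}}[t,i]=\mathbf 1[i\le t]$. Let $M_{\mathsf{count}}=LR$, where $L$ has rows $\ell_t$ and $R$ has columns $r_i$. We say that the factorization has *width $q$* if there is a vector $o$, possibly in a larger Euclidean space, with $\|o\|\ge3\max_t\|\ell_t\|$ and
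$$\operatorname{rank}\big(\langle o+\ell_s,\,o+\ell_t\rangle\big)_{s\le u<t}\le q\qquad\text{for every }u.$$
Informally, past and future outputs are correlated through only $q$ numbers, one of which carries the running count.

**Lemma 2.** *For all $N,q\ge1$, every factorization of width $q$ satisfies*
$$\|L\|_{2\to\infty}\|R\|_{1\to2}\ge c\,q\,\big(N^{1/(4q)}-1\big).$$

As $q\to\infty$, this becomes the logarithmic bound of [HUU23] up to a constant. Dvijotham, McMahan, Pillutla, Steinke, and Thakurta [DMP+24] study a similar limit on the state of *Toeplitz* factorizations. We cannot assume time invariance, since our factorization is extracted from an arbitrary mechanism.

#### 1.1.2 Other Contributions

**Contribution 1: Privacy forces superlinear work.** Spreading the evaluations unevenly over the rounds does not avoid the overhead.

**Corollary 3.** *For $d\ge d_0(n,\varepsilon,\delta)$, a total of $\Theta(n\log n)$ evaluations is necessary and sufficient for error $O(\sigma_{\varepsilon,\delta}^2d\log^2n)$. For error $\sigma_{\varepsilon,\delta}^2d\log^{O(1)}n$, the total is $\Theta(n\log n/\log\log n)$.*

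A *$\kappa$-gradient stream* has $F_t=\mathrm{id}-\nabla h_t$, with $h_t$ convex and $\kappa$-smooth. Gradient descent with step size $\eta$ on $\beta$-smooth losses has $\kappa=\eta\beta$, and it is nonexpansive for $\kappa\le2$. The overhead already occurs at the end of this range.

**Corollary 4.** *Let $d$ be even and sufficiently large. Consider $2$-gradient streams with quadratic $h_t$ on a suitable ball, where gradients are evaluated and compared only on the ball. For $q\le\frac12\log_2n$, every $(\varepsilon,\delta)$-differentially private mechanism with $q$ gradients per round has error at least $c\,\sigma_{\varepsilon,\delta}^2dq^2n^{1/(4q)}$. The lower bounds of Corollary 3 also hold for these streams.*

**Contribution 2: Suboptimality of one gradient per round.** Unconstrained DP-FTRL has the form $y_t=F_t(y_{t-1})+\nu_t$, where the noise $(\nu_t)$ is independent of the data. Koloskova, McKenna, Charles, Rush, and McMahan [KMC+23] showed that the counting error does not capture its convergence. We show that no choice of noise lets it follow the non-private run with polylogarithmic error.

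**Theorem 5.** *Let $\varepsilon\le1$.*

(a) *Let $d\ge2$ and $C/n\le\kappa\le1$. Every online $(\varepsilon,\delta)$-differentially private mechanism with one gradient per round has error at least $c\,d\,(\kappa n)^{1/4}$ on $\kappa$-gradient streams.*

(b) *Let $d=2$, $n\ge C$, and $\kappa=n^{-5/9}$, and restrict to $1$-Lipschitz $h_t$. For every joint law of $(\nu_t)$ that makes DP-FTRL $(\varepsilon,\delta)$-differentially private, its error is at least $c\,n^{1/9}$.*

**Contribution 3: Two gradients per round suffice.** When steps are small, all the copies can share one additional gradient.

**Theorem 6.** *Let $H=\lceil\log_2(n+1)\rceil$ and $\sigma=\sigma_{\varepsilon,\delta}$. For $\kappa$-gradient streams there is an online $(\varepsilon,\delta)$-differentially private mechanism with two gradients per round and error at most*

(a) *$C\sigma^2dH^2\ln(n/\delta)$, if $\kappa\le1/H$;*

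(b) *$C\sigma^2dH^2$, if $\kappa\le c/\big((1+\sigma)\sqrt d\,H^2\ln(1/\delta)\big)$.*

For example, fix $d\ge2$, $\varepsilon\le1$, and $\delta$, and take the usual step size $\kappa=n^{-1/2}$. One gradient per round gives error $\Omega(n^{1/8})$, and two give $O(\log^2n)$. The latter is optimal by [HUU23], since linear losses encode counting.

**Remark.** We do not determine the leading constant in Theorem 1, or the tradeoff in low dimension. We do not know whether the exponents in Corollary 4 and Theorem 5 are tight. Except in Theorem 5(b), the hard streams take steps much longer than the change allowed between neighbors.

### 1.2 Our Techniques

**From arbitrary mechanisms to factorizations.** As in oracle lower bounds for optimization [WS16], we use random rotations. A mechanism that evaluates a rotation $q$ times learns it on a $q$-dimensional subspace only. An attacker who knows the rotations can undo them, and then sees continual counting with noise whose conditional covariance has width $q$. In high dimension, the attacker can read this covariance off the output. The noise in a random direction is also nearly Gaussian, a phenomenon used for additive noise in [DSZ21, WBP26].

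**The factorization bound.** We order the $q$ directions that link past and future by how long they persist. This gives a tree of intervals of depth $q$, from which we extract a regular subtree. At a level of degree $D$, the noise behaves like white noise plus a random walk, apart from the persistent directions. A potential argument shows that those directions cannot hide many different records. The level therefore contributes about $D^{1/4}$, and the contributions add. Tests on a tree, charged to a decomposition of the variance, also appear in [BDL26, HL26].

**Sharing a gradient.** All copies move with the exact iterate, and one random copy per round receives an amplified correction. The correction is a gradient difference, as in variance reduction [JZ13, ZTC22]. It makes the copies depend on old records, but the resulting privacy cost telescopes.

**Outline of the paper.** Section 2 collects standard facts. Section 3 proves Lemma 2. Section 4 proves Theorem 1 and its corollaries. Sections 5 and 6 prove Theorems 5 and 6.

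## 2 Notations and Preliminaries

### 2.1 Linear Algebra and Convex Optimization

We write $\Pi_Y$ for the orthogonal projection onto a subspace $Y$. The norms $\|L\|_{2\to\infty}$ and $\|R\|_{1\to2}$ are the largest Euclidean norm of a row of $L$ and of a column of $R$.

**Fact 7** ([HUU23]). *The singular values of $M_{\mathsf{count}}$ sum to at least $(N\ln N)/\pi$. Hence every factorization has $\|L\|_{2\to\infty}\|R\|_{1\to2}\ge(\ln N)/\pi$.*

**Fact 8** ([Nes04, Theorem 2.1.5]). *If $h$ is convex and $\kappa$-smooth, then*
$$\langle\nabla h(x)-\nabla h(x'),x-x'\rangle\ge\|\nabla h(x)-\nabla h(x')\|^2/\kappa.$$
*In particular, $\mathrm{id}-\nabla h$ is nonexpansive for $\kappa\le2$.*

### 2.2 Differential Privacy

Two laws $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$, and vice versa. A mechanism is $(\varepsilon,\delta)$-differentially private if this holds for its outputs on any two neighboring streams.

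**Fact 9** (Fully adaptive Gaussian composition [ST22, KTH23]). *Suppose that, given $y_{<t}$, the vector $y_t$ has law $N(m_t,s_t^2I)$ under $P$ and $N(m_t',s_t^2I)$ under $P'$. Here $m_t,m_t'$ are functions of $y_{<t}$. If $\sum_t\|m_t-m_t'\|^2/s_t^2\le\sigma_{\varepsilon,\delta}^{-2}$ for every $y$, then $P$ and $P'$ are $(\varepsilon,\delta)$-indistinguishable.*

**Fact 10.** $\sigma_{\varepsilon,\delta}\le5\sigma_{\varepsilon,3\delta}$.

*Proof.* Let $\Phi$ be the normal distribution function. By [BW18], the least admissible second privacy parameter for the pair $N(0,1),N(\mu,1)$ is
$$D(\mu)=\Phi\big(\tfrac\mu2-\tfrac\varepsilon\mu\big)-e^\varepsilon\Phi\big(-\tfrac\mu2-\tfrac\varepsilon\mu\big)=\int_0^\mu\Phi'\big(\tfrac u2-\tfrac\varepsilon u\big)\,du.$$
Let $D(\mu)=3\delta\le0.3$. If $\mu>\max\{2,\sqrt{2\varepsilon}\}$, then raising $\varepsilon$ to $\mu^2/2$ gives $D(\mu)\ge\frac12-e^{\mu^2/2}\Phi(-\mu)>0.3$, which is impossible.

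If $\mu\le\sqrt{2\varepsilon}$, the integrand is increasing. If $\mu\le2$, its value at $u/5$ is at most $\sqrt e$ times its value at $u$. In both cases $D(\mu/5)\le\sqrt e\,D(\mu)/5\le\delta$. ∎

## 3 Proof of Lemma 2

Write $A=\|L\|_{2\to\infty}$, $B=\|R\|_{1\to2}$, and $v_t=o+\ell_t$. Since $AB\ge1$, we may assume $N\ge3$. Let $P_t$ be the projection onto $\operatorname{span}(v_1,\dots,v_t)$, and let
$$X_t=P_t\operatorname{span}(v_{t+1},\dots,v_N).$$
Then $\dim X_t\le q$, and $P_sX_t\subseteq X_s$ for $s\le t$.

### 3.1 A Tree of Intervals

Each node $a$ of the tree is an integer interval $I_a$. Unless it is a single point, it carries a vector $x_a\in X_{\max I_a}$. Write $b\preceq a$ if $b$ is $a$ or an ancestor of $a$. For $t\in I_a$ define
$$Y^a_t=\operatorname{span}\{P_tx_b:b\preceq a\}\subseteq X_t,\qquad g_a(t)=\operatorname{dist}\big(P_tx_a,\,Y_t^{\mathrm{parent}(a)}\big),$$
where the parent space of the root is $\{0\}$.

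For $s\le t$ in $I_a$ we have $P_sY^a_t=Y^a_s$, and so $\operatorname{dist}(P_sx,Y^a_s)\le\operatorname{dist}(x,Y^a_t)$ for all $x$. In particular, every $g_a$ is nondecreasing. Call $[s,t]\subseteq I_a$ *mixing for $a$* if
$$\operatorname{dist}(P_sx,Y_s^a)\le\tfrac12\operatorname{dist}(x,Y_t^a)\qquad\text{for all }x\in X_t.$$
A subinterval of $I_a$ that contains a mixing interval is itself mixing.

The root, at level 1, is $[1,N-1]$ with the vector $P_{N-1}v_N$. Since $\|o\|\ge3A$, the angle between $v_1$ and $v_N$ is at most $2\arcsin\frac13$. Hence $\|P_1v_N\|>\frac12\|v_N\|$.

To obtain the children of a node $a$, scan $I_a$ from the left. Repeatedly cut off the longest interval that is either a single point or not mixing for $a$. A child that is not a single point carries a vector witnessing that it is not mixing. A single point at a level $j\le q$ has itself as its only child.

The construction has the following properties.

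- Each $g_a$ is positive and varies by a factor of at most 2. Thus $\dim Y_t^a=j$ at level $j$.
- At level $q$ we have $Y^a_t=X_t$, so every interval is mixing. Level $q+1$ therefore consists of $N-1$ single points, which are the leaves.
- The interval between the left endpoints of any two distinct siblings is mixing for their parent.

For $s\le t$ in $I_a$, define the *loss*
$$\nu_a(s,t)=\sum_{b\preceq a}\ln\frac{g_b(t)^2}{g_b(s)^2}.$$

**Proposition 11.** *Let $\nu=\nu_a(s,t)$.*

1. *$\|y-P_sy\|^2\le\nu\|y\|^2$ for $y\in Y^a_t$, and $\operatorname{dist}(y,Y^a_t)^2\le\nu\|y\|^2$ for $y\in Y^a_s$.*
2. *For every subspace $\Omega$ of the range of $P_s$, we have $\operatorname{Tr}(\Pi_\Omega\Pi_{Y^a_t})\ge\operatorname{Tr}(\Pi_\Omega\Pi_{Y^a_s})-\nu$.*

*Proof.* By Gram–Schmidt, the vectors $(P_tx_b)_{b\preceq a}$ span volume $\prod_bg_b(t)$. So the singular values $\varsigma_k\le1$ of $P_s:Y_t^a\to Y_s^a$ satisfy $\prod_k\varsigma_k^2=e^{-\nu}$. Hence $\sum_k(1-\varsigma_k^2)\le\nu$.

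The $\varsigma_k$ are the cosines of the principal angles between the two spaces, which gives the first claim. For the second, the operator $\Pi_{Y_s^a}-P_s\Pi_{Y_t^a}P_s$ is positive semidefinite and has trace $\sum_k(1-\varsigma_k^2)$. ∎

### 3.2 The Contribution of One Level

A *regular subtree of type $(D_1,\dots,D_q)$* contains the root and keeps exactly $D_j\ge1$ children of each of its level-$j$ nodes. Fix such a subtree. In this subsection, "node" and "child" refer to it.

The subtree has $n_j=D_1\cdots D_{j-1}$ nodes at level $j$. Put
$$\tau_j=(n_1+\dots+n_j)/n_j.$$
Let $\bar v_a$ and $\bar r_a$ be the averages of $v_t$ and $r_t$ over the leaves below $a$. Let $\alpha_j$ be the average of $\|\bar v_b-\bar v_{\mathrm{parent}(b)}\|^2$ over the nodes $b$ at level $j+1$. Define $\beta_j$ in the same way from $\bar r$. By the law of total variance,
$$\sum_j\alpha_j\le A^2,\qquad\sum_j\beta_j\le B^2.\tag{1}$$

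**Proposition 12.** *If $D_j\ge200\tau_j$, then $\alpha_j\beta_j\ge c\sqrt{D_j/\tau_j}$.*

*Proof.* Drop the index from $D,\tau,\alpha,\beta$, and let $w=\lfloor\sqrt{D/\tau}\rfloor$.

In each level-$j$ node, call the first $\lceil D/4\rceil$ children the *head* and the last $\lceil D/4\rceil$ the *tail*. Between them, choose $\lceil D/(12w)\rceil$ disjoint *windows* of $3w$ consecutive children. These fit because $D\ge200$ and $w\le\sqrt D$. The total number of windows is
$$m\ge n_jD/(12w)\ge n_j\tau w/12.\tag{2}$$

*Test vectors.* Consider a window $W$ in a node $a$, and number its children $1,\dots,3w$. Let $\xi_k$ equal $-1/w$, $0$, and $1/w$ on the first, middle, and last third of $W$. Put $\zeta_W=\sum_k\xi_k\bar v_k$. Let $\omega_W$ be the average of $\bar r$ over the middle third, minus its average over the head of $a$.

The weights $\xi_k$ sum to zero. So $\langle r_i,\zeta_W\rangle$ equals 1 if $i$ lies in the middle third of $W$, and equals 0 if $i$ comes before or after $W$. Therefore
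$$\langle\omega_W,\zeta_{W'}\rangle=\mathbf 1[W=W'].\tag{3}$$

Let $s_k$ be the left endpoint of child $k$, and let $s_{3w+1}$ be that of the next child. Let $v^-$ and $v^+$ be the averages of $\bar v$ over the head and the tail. Put $f_k=\bar v_k-v^+$, so that $\zeta_W=\sum_k\xi_kf_k$. Define
$$a_W=\frac1w\sum_k\|f_k\|^2,\qquad e_W=\|(P_{s_{3w+1}}-P_{s_1})v^+\|^2,\qquad\nu_W=\nu_a(s_1,s_{3w+1}).$$

We bound the averages of these quantities over all windows.

- The head, the tail, and the union of the windows each contain at least a quarter of the children. By Jensen's inequality, $a_W$ has average at most $C\alpha$, and $\|\omega_W\|^2$ has average at most $C\beta$.
- Within a node, the projections defining the $e_W$ are mutually orthogonal and annihilate $v^-$. So their $e_W$ sum to at most $\|v^+-v^-\|^2$. The average of $e_W$ is thus at most $C\alpha w/D\le C\alpha/w$.
- Each of the $n_j\tau$ nodes at levels up to $j$ contributes at most $\ln4$ to $\sum_W\nu_W$. By (2), the average of $\nu_W$ is at most $C/w$.

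By Markov's inequality, at least $m/2$ windows are *good*, meaning that
$$a_W\le C\alpha,\qquad\|\omega_W\|^2\le C\beta,\qquad e_W\le C\alpha/w,\qquad\nu_W\le C/w.$$
A good window has $\|\zeta_W\|^2\le2a_W\le C\alpha$.

*The test vectors lie close to $Y^a$.* For $k\ge2$, the vector $f_k$ is a combination of the $v_t$ with $t>s_{k-1}$. So $P_{s_{k-1}}f_k\in X_{s_{k-1}}$. Every interval $[s_l,s_{l+1}]$ is mixing for $a$, and hence
$$\operatorname{dist}(P_{s_l}f_k,Y^a_{s_l})\le2^{\,l+1-k}\|f_k\|.\tag{4}$$
For $l\ge k$ this bound is trivial, so it holds for all $k$ and $l$.

Let $\Delta_l=P_{s_{l+1}}-P_{s_l}$ and $\nu_l=\nu_a(s_l,s_{l+1})$. Split $P_{s_{l+1}}f_k$ into its projection onto $Y^a_{s_{l+1}}$ and the remainder. Proposition 11 and (4) give
$$\|\Delta_lf_k\|\le\big(\sqrt{\nu_l}+4\cdot2^{l-k}\big)\|f_k\|.$$
Since $\Delta_l\bar v_k=0$ for $k<l$, we have
$$\Delta_l\zeta_W=\sum_{k\ge l}\xi_k\Delta_lf_k+\Big(\sum_{k\ge l}\xi_k\Big)\Delta_lv^+.$$
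It follows that
$$\|\Delta_l\zeta_W\|\le\frac4w\sum_{k\ge l}2^{l-k}\|f_k\|+\sqrt{3\nu_la_W}+\|\Delta_lv^+\|.$$
Square and sum over $l$, using Young's convolution inequality on the first term. This yields
$$\|\zeta_W-P_{s_1}\zeta_W\|^2\le C(a_W/w+\nu_Wa_W+e_W).$$

By (4), we also have $\operatorname{dist}(P_{s_1}\zeta_W,Y^a_{s_1})^2\le Ca_W/w$. By Proposition 11, passing from $Y^a_{s_1}$ to $Y^a_{s_{3w+1}}$ adds at most $\sqrt{\nu_W}\|\zeta_W\|$ to the distance. So every good window satisfies
$$\eta_W:=\operatorname{dist}\big(\zeta_W,Y^a_{s_{3w+1}}\big)\le C\sqrt{\alpha/w}.$$
If $\eta_W>1/(2\|\omega_W\|)$ for some good window, then $\alpha\beta\ge cw$ and we are done. Assume that this never happens.

*The potential.* Traverse the nodes of levels up to $j$ in depth-first order, keeping a current node $a$ and a nondecreasing time $t\in I_a$. We enter each node at its left endpoint and leave it at its right endpoint.

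We also keep a subspace $\Omega$, initially zero. When $t$ reaches the endpoint $s_{3w+1}$ of a good window $W$, we add $\zeta_W$ to $\Omega$. Thus $\Omega$ always lies in the range of $P_t$. Consider the potential $\operatorname{Tr}(\Pi_\Omega\Pi_{Y_t^a})$. It is zero at the start, and zero again after we leave the root.

Entering a node does not decrease the potential. Leaving a node removes one dimension and decreases it by at most 1. By Proposition 11, advancing $t$ decreases it by at most the loss. The total decrease is therefore at most $(1+\ln4)n_j\tau$.

Adding $\zeta_W$ extends $\Omega$ by a unit vector $u\perp\Omega$. By (3),
$$\langle u,\zeta_W\rangle=\operatorname{dist}(\zeta_W,\Omega)\ge1/\|\omega_W\|.$$
By our assumption on $\eta_W$, we get $\langle u,\Pi_{Y^a_t}\zeta_W\rangle\ge1/(2\|\omega_W\|)$. So the potential rises by
$$\|\Pi_{Y^a_t}u\|^2\ge\frac1{4\|\omega_W\|^2\|\zeta_W\|^2}\ge\frac c{\alpha\beta}.$$
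Comparing the total rise with the total decrease gives $m/(\alpha\beta)\le Cn_j\tau$. By (2), $\alpha\beta\ge cw$. ∎

### 3.3 Counting Regular Subtrees

**Proposition 13.** *Exactly $N-1$ different types of regular subtrees occur.*

*Proof.* As in the inductive proof of the Sauer–Shelah lemma, we show that every node has as many types as leaves. This is clear for a leaf. The type $(D_j,\dots,D_q)$ occurs at a node exactly when at least $D_j$ of its children admit $(D_{j+1},\dots,D_q)$. So the number of types at a node is the sum of the numbers at its children. ∎

*Proof of Lemma 2.* Consider any type that occurs, and let $J=\{j:D_j\ge2\}$. Put $x=1+AB/q$. Proposition 12, (1), and the Cauchy–Schwarz inequality give
$$\sum_{j\in J}(D_j/\tau_j)^{1/4}\le200^{1/4}q+C\sum_j\sqrt{\alpha_j\beta_j}\le Cqx.$$
The numbers $n_j$ at least double from one element of $J$ to the next. Hence
$$\sum_{j\in J}\tau_j=\sum_{i=1}^q\ \sum_{j\in J,\,j\ge i}n_i/n_j\le2q.$$
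By Hölder's inequality,
$$\sum_{j=1}^qD_j^{1/5}\le q+(Cqx)^{4/5}(2q)^{1/5}\le q\lambda,\qquad\text{where }\lambda=Cx^{4/5}.$$
The number of positive integer vectors satisfying this inequality is at most
$$e^q\Big(\sum_{D\ge1}e^{-D^{1/5}/\lambda}\Big)^q\le(120e\lambda^5)^q.$$
Proposition 13 now gives $N^{1/(4q)}\le C_0(1+AB/q)$ for an absolute constant $C_0$.

If $N^{1/(4q)}\ge2C_0$, the lemma follows. Otherwise $q(N^{1/(4q)}-1)\le\frac12C_0\ln N$, and it follows from Fact 7. ∎

## 4 Proof of the Bounds on Continual Release of Iterates

### 4.1 Proof of the Upper Bound

*Proof of Theorem 1(a).* Let $k=\lfloor n^{1/(2q)}\rfloor+1$, so that $n<k^{2q}$, and let $s^2=2q\sigma_{\varepsilon,\delta}^2$. Let $v(t)$ be the position of the lowest nonzero digit of $t$ in base $k$. The mechanism keeps copies $w^0,\dots,w^{q-1}$, initially zero. In round $t$ it does the following.

1. Replace every $w^j$ by $F_t(w^j)$.
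2. Output $y_t=w^{\lfloor v(t)/2\rfloor}+N(0,s_t^2I)$. Here $s_t^2=s^2$ if $v(t)$ is odd, and $s_t^2=(k-1)s^2$ if $v(t)$ is even.
3. Reset $w^j$ to $y_t$ for every $j$ such that $k^{2j+1}$ divides $t$.

Put $y_0=0$. For $j=\lfloor v(t)/2\rfloor$, let $p(t)$ be the largest multiple of $k^{2j+1}$ that is smaller than $t$. Given the earlier outputs, $y_t$ has mean $F_t\circ\dots\circ F_{p(t)+1}(y_{p(t)})$.

*Privacy.* Changing $F_i$ moves this mean only if $p(t)<i\le t$, and then by at most 1. For each $j$, at most one such $t$ has $v(t)=2j+1$, and at most $k-1$ have $v(t)=2j$. The sum in Fact 9 is therefore at most $2q/s^2=\sigma_{\varepsilon,\delta}^{-2}$.

*Accuracy.* The maps are nonexpansive and the noise is fresh, so
$$\mathbf E\|y_t-\theta_t\|^2\le\mathbf E\|y_{p(t)}-\theta_{p(t)}\|^2+ds_t^2.$$
For each $j$, the chain $t,p(t),p(p(t)),\dots$ has at most one element with $v=2j$ and at most $k-1$ with $v=2j+1$. The error in every round is thus at most $2q(k-1)s^2d\le4\sigma_{\varepsilon,\delta}^2dq^2n^{1/(2q)}$. ∎

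### 4.2 Proof of the Lower Bounds

*Proof of Theorem 1(b).* We use only the following weaker assumption.

$(*)$ *On every run, $\mathcal M$ makes at most $qn$ evaluations, and at least $3n/4$ of the maps are evaluated at most $q$ times.*

Suppose $\mathsf{err}(\mathcal M)\le E$, where $0<E<\infty$, and let $d\ge2qn$. Below, $o(1)$ tends to zero as $d\to\infty$ at a rate that depends only on $n$.

**The hard streams.** Let $\Lambda$ be sufficiently large in terms of $n$, $d$, and $E$. After translating coordinates, we may assume $\theta_0=\Lambda e_d$. Let $\pi$ be the projection onto the ball of radius $\Lambda$ about the origin. Take
$$F_t(x)=U_t\pi(x),$$
where the $U_t$ are independent uniformly random orthogonal matrices. Define
$$O_t=U_1^{\mathsf T}\cdots U_t^{\mathsf T},\qquad Z_t=O_ty_t-\theta_0,\qquad\Gamma[s,t]=\langle Z_s,Z_t\rangle/E.$$
Since $\|Z_t\|=\|y_t-\theta_t\|$, we have $\mathbf E\operatorname{Tr}\Gamma\le n$.

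**Step 1: The conditional covariance.** Let $T$ be the transcript of coins, queries, and answers. It determines the outputs. Let $S_t$ be the span of the vectors whose image under $U_t$ was revealed.

By induction over the queries, the $U_t$ are independent given $T$. Each is uniform among the orthogonal matrices with the observed restriction to $S_t$. Hence
$$K_t:=\mathbf E[U_t^{\mathsf T}\mid T]=U_t^{\mathsf T}\Pi_{U_tS_t}$$
has rank $\dim S_t$. For $s<t$,
$$\mathbf E\big[\langle\theta_0+Z_s,\theta_0+Z_t\rangle\mid T\big]=y_s^{\mathsf T}K_{s+1}\cdots K_t\,y_t.\tag{5}$$

We claim that $\Gamma$ is close to $\bar\Gamma=\mathbf E[\Gamma\mid T]$. Telescoping gives $Z_t=\sum_{s=0}^tO_s\rho_{s,t}$, where $O_0=I$ and
$$\rho_{0,t}=K_1\cdots K_ty_t-\theta_0,\qquad\rho_{s,t}=(I-\Pi_{U_sS_s})K_{s+1}\cdots K_ty_t\quad(s\ge1).$$
These vectors are determined by $T$.

Expand $\langle Z_t,Z_{t'}\rangle$ into the terms $\langle O_s\rho_{s,t},O_{s'}\rho_{s',t'}\rangle$ and condition on $T$. The terms with $s=s'$ are constant. If $s<s'$, then $U_{s'}^{\mathsf T}\rho_{s',t'}$ is independent of the earlier matrices and uniform on a sphere in $S_{s'}^\perp$, a space of dimension at least $d/2$. Such a term has mean zero and second moment at most $2\|\rho_{s,t}\|^2\|\rho_{s',t'}\|^2/d$. The case $s>s'$ is symmetric.

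So $\Gamma[t,t']$ has conditional standard deviation at most $(n+1)\big(2\bar\Gamma[t,t]\bar\Gamma[t',t']/d\big)^{1/2}$. Consequently,
$$\mathbf E\|\Gamma-\bar\Gamma\|_{\mathrm F}\le n(n+1)\sqrt{2/d}.\tag{6}$$

**Step 2: An exposed round.** Let $a_i\in\mathbb R^n$ be the indicator vector of $\{t\ge i\}$. For a positive semidefinite matrix $G$, define
$$\varphi_i(G)=\min\{z^{\mathsf T}(G+I)z:\langle z,a_i\rangle=1\}=\frac1{a_i^{\mathsf T}(G+I)^{-1}a_i}.$$
Set $\varphi=C_1/(q^2n^{1/(2q)})$ for a large absolute constant $C_1$. We claim that if $\operatorname{Tr}\bar\Gamma\le8n$, then more than half of the rounds have $\varphi_i(\bar\Gamma)\le\varphi$.

Suppose not. Then there are $N\ge n/8$ rounds $t$ with
$$\varphi_t(\bar\Gamma)>\varphi,\qquad\bar\Gamma[t,t]\le64,\qquad\dim S_t\le q.$$
View random vectors as elements of a Hilbert space with inner product $\mathbf E[\langle\cdot,\cdot\rangle\mid T]$, and take its direct sum with $\mathbb R^n$. Put
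$$\ell_t=\frac{Z_t}{\sqrt E}\oplus e_t,\qquad o=\frac{\theta_0}{\sqrt E}\oplus0,\qquad r_i=\sum_{t=1}^n\big((\bar\Gamma+I)^{-1}a_i\big)[t]\,\ell_t.$$
Then $\langle\ell_t,r_i\rangle=\mathbf 1[i\le t]$ and $\|r_i\|^2=1/\varphi_i(\bar\Gamma)$.

On the $N$ chosen rounds, these vectors factor the counting matrix, with $\|L\|_{2\to\infty}^2\|R\|_{1\to2}^2\le65/\varphi$. By (5), each block in the definition of width factors through $K_t$, where $t$ is the first chosen round after the cut. So the factorization has width $q$ once $\Lambda\ge25\sqrt E$.

Since $q\le\log_2n$, Lemma 2 gives $65/\varphi\ge cq^2n^{1/(2q)}$. For $n<64$ we use the trivial bound $\|L\|_{2\to\infty}\|R\|_{1\to2}\ge1$ instead. This is a contradiction for large $C_1$, which proves the claim.

By Markov's inequality and averaging, some fixed round $i$ has $\operatorname{Tr}\bar\Gamma\le8n$ and $\varphi_i(\bar\Gamma)\le\varphi$ with probability at least $7/16$. Let $\Gamma^\circ\preceq\Gamma$ be defined like $\Gamma$ from the components of the $Z_t$ orthogonal to $e_d$. We have $\varphi_i(\Gamma^\circ)\le(1+\|\Gamma-\bar\Gamma\|_{\mathrm F})\varphi_i(\bar\Gamma)$. So by (6), for large $d$,
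$$\Pr\big[\operatorname{Tr}\Gamma^\circ\le9n,\ \varphi_i(\Gamma^\circ)\le2\varphi\big]\ge0.4.\tag{7}$$

**Step 3: The attack.** Let $u$ be an independent uniform unit vector orthogonal to $e_d$. Let $Q$ rotate $e_d$ toward $u$ by the angle $1/\Lambda$, fixing the orthogonal complement of their plane. Define $F'$ by replacing $U_i$ with
$$U_i'=U_iO_{i-1}^{\mathsf T}QO_{i-1}.$$
Since $\|U_i'-U_i\|\le1/\Lambda$, the streams $F$ and $F'$ are neighbors. By invariance of the uniform measure, $(F',u)$ has the same law as $(F,u)$.

The attacker knows $F$ and $u$, receives the output $y$ on one of the two streams, and computes $\widetilde Z_t=O_ty_t-\theta_0$. On input $F$, this is $Z_t$. On input $F'$, it is $Z_t'$ for $t<i$ and $Q(\theta_0+Z_t')-\theta_0$ for $t\ge i$, where $(Z',u)$ has the law of $(Z,u)$.

Let $\mu=\sqrt{d/E}$. The attacker computes two quantities:

- the vector $g$ with entries $g[t]=\mu\langle u,\widetilde Z_t\rangle$;
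- the Gram matrix $G$ of the components of $\widetilde Z_t/\sqrt E$ orthogonal to $u$ and $e_d$.

On input $F$ we have $G=\Gamma^\circ-gg^{\mathsf T}/d$. Given $Z$, the law of $g$ is within total variation $o(1)$ of $N(0,\Gamma^\circ)$. This holds because $n$ coordinates of a uniform unit vector, scaled by $\sqrt d$, converge in total variation to a standard Gaussian vector [DF87].

On input $F'$, the pair $(G,g)$ has the same law, except that $g$ is shifted by $\mu a_i$ plus an error of at most $\mu(1+\|Z_t'\|)/\Lambda$ in entry $t$. For large $\Lambda$, this error is $o(1)$ in expectation.

Fix a continuous function $\chi$ with values in $[0,1]$ that equals 1 on the set of matrices in (7) and vanishes unless $\operatorname{Tr}G\le10n$ and $\varphi_i(G)\le3\varphi$. Let $z=z(G)$ be the minimizer defining $\varphi_i(G)$. For a threshold $r$, the attacker accepts with probability
$$H_r(G,g)=\chi(G)\cdot\Pr\big[\langle z,g\rangle+N(0,\,4\varphi-z^{\mathsf T}Gz)>r\big].$$

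On the support of $\chi$, the added variance is at least $\varphi$. So the functions $H_r$ are equicontinuous on compact sets, uniformly in $r$. Also $H_r(G,g+\mu a_i)=H_{r-\mu}(G,g)$. On input $F$ we have $\mathbf E\operatorname{Tr}\Gamma^\circ\le n$ and $\mathbf E\|g\|^2\le2n$, so we may replace $G$ by $\Gamma^\circ$ at a cost of $o(1)$.

Let $p=\mathbf E\chi(\Gamma^\circ)\ge0.4$. Uniformly in $r$, the acceptance probabilities on $F$ and $F'$ are therefore
$$p\Pr[N(0,4\varphi)>r]+o(1)\qquad\text{and}\qquad p\Pr[N(\mu,4\varphi)>r]+o(1).$$
Apply privacy for each value of $(F,u)$, average, and divide by $p$. For $d\ge d_0(n,\varepsilon,\delta)$ and all $r$, we obtain
$$\Pr[N(\mu,4\varphi)>r]\le e^\varepsilon\Pr[N(0,4\varphi)>r]+3\delta.$$
Threshold tests are optimal for a Gaussian shift, so $4\varphi/\mu^2\ge\sigma_{\varepsilon,3\delta}^2$. This says $E\ge\sigma_{\varepsilon,3\delta}^2d/(4\varphi)$, and Fact 10 completes the proof. ∎

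*Proof of Corollary 3.* A mechanism that makes at most $m$ evaluations satisfies $(*)$ with $q=\lceil4m/n\rceil$. If $q>\log_2n$, there is nothing to prove. Otherwise the bound just proved applies.

The inequality $q^2n^{1/(2q)}=O(\log^2n)$ forces $q=\Omega(\log n)$. The inequality $q^2n^{1/(2q)}\le\log^{O(1)}n$ forces $q=\Omega(\log n/\log\log n)$. Theorem 1(a) gives both upper bounds. ∎

*Proof of Corollary 4.* The proof of Theorem 1(b) is unchanged if a query may apply either $U_t$ or $U_t^{\mathsf T}$, because each query still adds at most one vector to $S_t$. Take the $U_t$ in dimension $d/2$, and let
$$\mathcal U_t=\begin{pmatrix}0&U_t^{\mathsf T}\\U_t&0\end{pmatrix}\text{ for odd }t,\qquad\mathcal U_t=\begin{pmatrix}0&U_t\\U_t^{\mathsf T}&0\end{pmatrix}\text{ for even }t.$$
These matrices are symmetric and orthogonal. So $h_t(x)=\frac12x^{\mathsf T}(I-\mathcal U_t)x$ is convex and 2-smooth, and its gradient step is $\mathcal U_t$.

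Started at $(\theta_0,0)$, the iteration holds $U_t\cdots U_1\theta_0$ in alternating halves. On the ball of radius $\Lambda$, the streams of Step 3 are still neighbors. One gradient costs two queries, so the previous bounds apply with $2q$ in place of $q$. ∎

## 5 Suboptimality of One Gradient per Round

*Proof of Theorem 5(a).* We build random sign changes out of gradient steps and hide them from the mechanism. Suppose its error is $E$.

**Changing a sign.** Let $K=\lceil2\pi\sqrt{n/\kappa}\,\rceil$, and let $R$ be the rotation of the plane by $\phi=\pi/K$. Then $\phi^2\le\kappa/(4n)$ and $\phi\le\kappa/2$. Let $D=\operatorname{diag}(1,1-\kappa)$. The characteristic polynomial of $DR^{-1}$ is
$$(x-1)(x-1+\kappa)+(2-\kappa)(1-\cos\phi)x.$$
It is positive at $x=1$ and nonpositive at $x=1-2\phi^2/\kappa$. So $DR^{-1}$ has an eigenvalue $\lambda$ between these points, with a unit left eigenvector $u$. We have $\lambda\ge1-\kappa$ and $\lambda^n\ge\frac12$. Put $\gamma=\lambda^K$.

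Use $m=\lfloor n/(2K)\rfloor\ge c\sqrt{\kappa n}$ blocks of $2K$ rounds, with independent uniform signs $\xi_1,\dots,\xi_m$. In the $k$-th round of block $a$, for $k\le K$, let
$$A_t=R^kDR^{-k}\ \text{ if }\xi_a=-1,\qquad A_t=\lambda I\ \text{ if }\xi_a=1.$$
In all other rounds, let $A_t=I$. When $\xi_a=-1$, the product over the block is $-(DR^{-1})^K$. In both cases, the product $B_a$ over the block satisfies
$$u^{\mathsf T}B_a=\xi_a\gamma u^{\mathsf T}.$$

Let $A_t$ act in this way on each of $\lfloor d/2\rfloor$ coordinate planes, and fix any remaining coordinate. Each $A_t$ is symmetric with spectrum in $[1-\kappa,1]$. Hence $F_t(x)=A_tx+b_t$ is a $\kappa$-gradient stream for any offsets $b_t$.

**Hiding the signs.** In round $t$, the mechanism queries a point $x_t$ and sees $w_t=A_tx_t+b_t$. Draw $b_t\sim N(0,\varrho_t^2I)$ independently.

In the *ideal experiment*, we instead draw $w_t\sim N(0,\varrho_t^2I)$ independently and define $b_t=w_t-A_tx_t$. There the transcript $T$ is independent of the signs. The two experiments differ in total variation by at most $\sum_t\mathbf E\min\{1,\|x_t\|/\varrho_t\}$. Choosing $\varrho_1,\varrho_2,\dots$ in turn, we make both this sum and $\max_t1/\varrho_t$ as small as we like.

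Let $t_a=(2a-1)K+r$ for some $r\in[K]$, and let $t_0=0$. Let $S_a=\xi_1\cdots\xi_a$ and $S_0=1$. Regard $u$ as a vector in one of the planes, and put
$$Z_a=S_a\gamma^{-a}\langle u,y_{t_a}-\theta_{t_a}\rangle.$$
By averaging, we can choose the plane and $r$ so that $\mathbf E\frac1m\sum_aZ_a^2\le CE/d$ in the real experiment.

With $w_0=0$, the differences $\Delta_t=w_t-\theta_t$ satisfy $\Delta_t=A_t(\Delta_{t-1}+x_t-w_{t-1})$. Every function of one sign is affine, so
$$\langle u,\Delta_{t_a}\rangle=\xi_a\gamma\langle u,\Delta_{t_{a-1}}\rangle+p_a+\xi_ap_a',$$
where $p_a,p_a'$ depend only on $T$. Multiplying by $S_a\gamma^{-a}$ and summing gives
$$Z_a=\sum_{b=0}^{a-1}\alpha_bS_b+\beta_aS_a,\tag{8}$$
where all $\alpha_b$ and $\beta_a$ depend only on $T$.

**The test.** Work in the ideal experiment, where $S_1,\dots,S_m$ are independent uniform signs given $T$. By (8),
$$V:=\mathbf E\Big[\frac1m\sum_aZ_a^2\,\Big|\,T\Big]\ge\frac12\sum_{b\le m/2}\alpha_b^2+\frac1m\sum_a\beta_a^2.$$
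Khintchine's fourth-moment inequality and the Paley–Zygmund inequality give $\Pr[\frac1m\sum_aZ_a^2\ge V/2\mid T]\ge1/12$. Combining this with Markov's inequality in the real experiment, we get $V\le CE/d$ with probability at least $0.99$.

Let $k=\lfloor\sqrt m\rfloor$. For $k<i\le m/2-k$, define
$$X_i=\frac1k\sum_{a=i}^{i+k-1}Z_a-\frac1k\sum_{a=i-k}^{i-1}Z_a.$$
By (8),
$$\mathbf E[X_i^2\mid T]\le2\sum_{|b-i|\le k}(\alpha_b^2+\beta_b^2/k^2).$$
The average of the right side over $i$ is at most $CV/\sqrt m$. So if $E\le cd\sqrt m$ for a small enough $c$, some $i$ has $\Pr[|X_i|\ge\frac12]\le0.05$ in the real experiment.

Now add $S_i\gamma^iu$ to $b_{t_i}$. This gives a neighboring stream with almost the same law. It moves $\langle u,\theta_{t_a}\rangle$ by $S_a\gamma^a$ for all $a\ge i$.

Compute $X_i$ from the output on the new stream and the iterates of the old one. Up to a small total variation error, its law is shifted by 1. The event $X_i\ge\frac12$ thus has probability at least $0.9$ on the new stream and at most $0.05$ on the old one. This contradicts $(1,\frac1{10})$-differential privacy. Hence $E\ge cd\sqrt m\ge cd(\kappa n)^{1/4}$. ∎

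*Proof of Theorem 5(b).* Use the same matrices with $b_t=0$, so that $\theta_t=0$. DP-FTRL has $x_{t+1}-w_t=y_t-w_t=\nu_t$. The coefficients in (8) therefore depend only on the noise, and the run on this quadratic stream serves as the ideal experiment. With the same noise, the change in round $t_i$ moves every $y_t$ by at most 1 and moves $X_i$ by exactly 1.

Replace each quadratic $h_t$ by its infimal convolution with $\|\cdot\|$. The result is convex, $\kappa$-smooth, and 1-Lipschitz. It agrees with $h_t$ on the ball of radius $1/\kappa$. In round $t_i$, the two neighboring losses are zero and a linear function of slope at most 1.

If the error on these streams is $E\le cn^{1/9}$, then
$$\Pr\big[\max_t\|y_t\|>1/(2\kappa)\big]\le4\kappa^2nE\le4c.$$
Outside this event, both runs coincide with the quadratic ones. For small $c$, the test above gives a contradiction, since $(\kappa n)^{1/4}=n^{1/9}$. ∎

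## 6 Private Gradient Descent with Two Gradients per Round

*Proof of Theorem 6.* Write $G_t=\nabla h_t$, and let $v(t)$ be the position of the lowest nonzero binary digit of $t$. Let $\sigma'=\sigma_{\varepsilon,\delta/3}$, so that $\sigma'\le5\sigma$ by Fact 10. Put $s^2=B\sigma'^2$, where
$$B=40H\big(H+\ln(3/\delta)\big)\ \text{ in part (a)},\qquad B=40H\ \text{ in part (b)}.$$
In both parts, $H\kappa\le1$ and $B\ge32H^2\kappa\ln(3/\delta)$.

The mechanism keeps the exact iterate and copies $w^0,\dots,w^{H-1}$, initially zero. In round $t$ it does the following.

1. Draw $J_t$ uniformly from $\{0,\dots,H-1\}$. Evaluate $G_t$ at $\theta_{t-1}$ and at $w^{J_t}$.
2. Compute $\theta_t$, and for every $j$ set
$$w^j\leftarrow w^j-G_t(\theta_{t-1})-H\,\mathbf 1[J_t=j]\,\big(G_t(w^j)-G_t(\theta_{t-1})\big).$$
3. Output $y_t=w^{v(t)}+N(0,s^2I)$. Reset $w^j$ to $y_t$ for all $j\le v(t)$.

**Accuracy.** Step 2 either leaves $w^j-\theta$ unchanged or replaces it by the difference of the images of $w^j$ and $\theta$ under $\mathrm{id}-HG_t$. This map is nonexpansive by Fact 8. So the conditional mean of $y_t$ is within $\|y_p-\theta_p\|$ of $\theta_t$, where $p=t-2^{v(t)}$ and $y_0=0$.

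The norm of $x+N(0,s^2I)$ is stochastically increasing in $\|x\|$. By induction, for every value of $(J_t)$,
$$\|y_t-\theta_t\|\ \text{ is stochastically dominated by }\ \|N(0,Hs^2I_d)\|.\tag{9}$$
The error is at most $Hs^2d$, as claimed.

**Privacy.** Fix streams that differ in round $i$, and include the $J_t$ in the output. Run the mechanism on the first stream. Use primes for the quantities it would hold on the second stream, given the same $J$'s and $y$'s.

Let $m_t,m_t'$ be the two conditional means of $y_t$, and let $\Delta^j=w'^j-w^j$. At the end of round $t$, put
$$\Psi_t=\sum_{r\le t}\|m_r'-m_r\|^2+\sum_j\|\Delta^j\|^2.$$
Step 3 does not increase this quantity: it moves one term from the second sum to the first and erases some others. We show that
$$\Pr\big[\max_t\Psi_t>B\big]\le2\delta/3.\tag{10}$$

Before round $i$, we have $\Psi_t=0$. In round $i$, we get $\|\Delta^j\|\le1$ for $j\ne J_i$. With $w^{J_i}$ taken before the update,
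$$\|\Delta^{J_i}\|\le1+2H\min\{1,\ \kappa\|w^{J_i}-\theta_{i-1}\|\}.$$
In part (a), this gives $\Psi_i\le10H^2\le B/4$.

In part (b), (9) and Gaussian concentration show that, with probability at least $1-\delta/3$,
$$\|w^{J_i}-\theta_{i-1}\|\le s\sqrt H\big(\sqrt d+\sqrt{2\ln(3/\delta)}\big)\le\frac1{H\kappa}.$$
On this event, $\Psi_i\le H+8\le B/4$.

Now let $t>i$. The vector $g_t=G_t(\theta_{t-1}')-G_t(\theta_{t-1})$ is deterministic. Fact 8 gives
$$\|\theta_t'-\theta_t\|^2\le\|\theta_{t-1}'-\theta_{t-1}\|^2-\|g_t\|^2/\kappa,$$
and hence $\sum_{t>i}\|g_t\|^2\le\kappa$.

Put $D=G_t(w'^{J_t})-G_t(w^{J_t})$ and $N^j=(H\mathbf 1[J_t=j]-1)g_t$. Step 2 adds $N^j-H\mathbf 1[J_t=j]D$ to $\Delta^j$. We have $\sum_j\|N^j\|^2\le H^2\|g_t\|^2$, and Fact 8 gives $\langle\Delta^{J_t},D\rangle\ge H\|D\|^2$. Therefore
$$\begin{aligned}\Psi_t-\Psi_{t-1}&\le2\sum_j\langle\Delta^j,N^j\rangle-2H\langle\Delta^{J_t},D\rangle+2H^2\|g_t\|^2+2H^2\|D\|^2\\&\le2\sum_j\langle\Delta^j,N^j\rangle+2H^2\|g_t\|^2.\end{aligned}$$

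Summed over $t$, the last terms contribute at most $2H^2\kappa\le B/4$. Each $N^j$ has conditional mean zero, so the first terms are martingale differences. Until $\Psi$ exceeds $B$, they are bounded by $2\sqrt B\,H\|g_t\|$. By Azuma's inequality, the stopped martingale reaches $B/2$ with probability at most
$$\exp\big(-B/(32H^2\kappa)\big)\le\delta/3.$$
This proves (10).

Let $P,P'$ be the output laws on the two streams. Let $\mathcal B$ be the set of outputs with $\sum_t\|m_t'-m_t\|^2>B$. Define a third law $P''$ that uses the mean $m_t'$ while $\sum_{r\le t}\|m_r'-m_r\|^2\le B$, and uses $m_t$ afterwards.

Fact 9, applied for each value of $(J_t)$, shows that $P$ and $P''$ are $(\varepsilon,\delta/3)$-indistinguishable. Outside $\mathcal B$, the laws $P''$ and $P'$ agree. So for every event $S$,
$$P(S)\le P(S\setminus\mathcal B)+\tfrac{2\delta}3\le e^\varepsilon P''(S\setminus\mathcal B)+\delta\le e^\varepsilon P'(S)+\delta.$$
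Exchanging the two streams completes the proof. ∎
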